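\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Invisible sources for the singular Schr\"odinger equation]{Invisible sources for the Schr\"odinger equation with an inverse square potential and a Wiener criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R30; Secondary: 35Q41, 35B60, 31A15}
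\keywords{Schr\"odinger equation, inverse square potential, inverse source problem, logarithmic capacity}

\begin{document}

\begin{abstract}
We study the recovery of $f$ in a source $\rho(t)f(x)$ of the Schr\"odinger equation with an inverse square potential, in dimension $n\ge2$, from an interior observation and without boundary conditions. We ask how deep inside the domain a source can hide. The answer is a length $R(\rho)$ which depends only on the temporal profile, and uniqueness holds if and only if $R(\rho)=0$. Suppose that the singularity is farther than $2R(\rho)$ from the boundary, and that the observation set lies in, and meets every component of, the region farther than $R(\rho)$ from both. Then the closure of the space of invisible sources is the sum of two parts: all functions on the boundary layer of thickness $R(\rho)$, and the limit circle angular modes on the ball of radius $R(\rho)$ about the singularity. For profiles switched off before the final time, we compute $R(\rho)$ by a Wiener series of logarithmic capacities.
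\end{abstract}
\maketitle

\section{Introduction and main results}

A quantum system is often driven by a source whose variation in time is known and whose distribution in space is not. If the system is not isolated, the field of such a source may be cancelled in the observed region by waves coming from outside. In the presence of an inverse square potential, waves may also come out of the singular point. Since the Schr\"odinger equation has infinite speed of propagation, there is no evident limit to the depth at which a source can be masked in this way. We show that there is a sharp depth, and that it is set by the temporal profile alone.

To state the problem, let $n\ge2$, $T>0$ and $\lambda\in\R$. Let $\Omega\subset\R^n$ be a bounded $C^2$ domain with $0\in\Omega$, and put
$$Q:=(0,T)\times\Omega,\qquad \Omega_*:=\Omega\setminus\{0\},\qquad A:=-\Delta-\frac{\lambda}{|x|^2},\qquad \lambda_\star:=\frac{(n-2)^2}{4}.$$
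We fix a nonempty open set $\omega\subset\Omega$ and a \emph{profile}, that is, a nonzero function $\rho\in L^2(0,T;\mathbb C)$. We call $f\in L^2(\Omega)$ \emph{invisible} if some $u\in C([0,T];L^2(\Omega))$ satisfies
\begin{equation}\label{eq}
\begin{cases}
\ii\partial_tu+Au=\rho(t)f(x)&\text{in }\mathcal D'((0,T)\times\Omega_*),\\
u(0,\cdot)=0&\text{in }\Omega,\\
u=0&\text{in }(0,T)\times\omega.
\end{cases}
\end{equation}
The invisible sources form a vector space $\cN$, and the inverse source problem has the uniqueness property exactly when $\cN=\{0\}$. Let $\cN_0\subset\cN$ consist of those $f$ for which $u$ can be chosen with $u/|x|\in L^2(Q)$. When $n\ge3$, Hardy's inequality gives this condition for every $u\in L^2(0,T;H^1(\Omega))$.

Most of the literature assumes a boundary condition on all of $\partial\Omega$. Baudouin and Puel \cite{BP} obtained Lipschitz stability under a geometric condition. Kian, Liu and Yamamoto \cite{KLY} proved uniqueness for separated sources in various evolution equations by means of Titchmarsh's theorem. The works closest to ours are those of Imanuvilov and Yamamoto \cite{IY}, for bounded coefficients, and of Chorfi \cite{Ch}, for the operator $A$ with $\lambda<\lambda_\star$. For real $\rho\in C^1[0,T]$, both prove uniqueness in two situations: without boundary conditions if $\rho(0)\ne0$ and $u$ is sufficiently regular, and with the Dirichlet condition for any $\rho\not\equiv0$; see \cite[Theorems 3.4 and 3.5]{Ch}. Whether both hypotheses can be dropped at once is left open in \cite{IY}. We will see that they cannot. Our main question, which we have not found in the literature, is the following: \emph{for a given profile, which sources are invisible?}

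Let $d(x):=\dist(x,\partial\Omega)$ and $\delta(x):=\min\{d(x),|x|\}$. We define the layer and the core
$$\Lambda_r:=\{x\in\Omega: d(x)<r\},\qquad \Omega_r:=\{x\in\Omega:\delta(x)>r\}.$$
We denote by $\mathcal S_\lambda(r)$ the space of $L^2$ functions on $\{|x|<r\}$ whose expansion in spherical harmonics contains only degrees $\ell$ such that
\begin{equation}\label{lc}
\nu_\ell^2:=\Big(\ell+\frac{n-2}{2}\Big)^2-\lambda<1 .
\end{equation}
This is Weyl's limit circle condition for the radial operator. Thus $\mathcal S_\lambda(r)=\{0\}$ if $\lambda\le\lambda_\star-1$, and $\mathcal S_\lambda(r)$ consists of the radial functions if $\lambda_\star-1<\lambda\le\lambda_\star+n-2$. Functions on subsets are always extended by zero.

The first main result describes the invisible sources.

\begin{theorem}\label{thm1}
To every profile $\rho$ on $(0,T)$ corresponds a number $R=R(\rho)\in[0,\infty]$, independent of $n$, $\lambda$, $\Omega$ and $\omega$, with the following properties.
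\begin{enumerate}
\item[(i)] Every $f\in\cN$ vanishes on each component of $\Omega_R$ that meets $\omega$.
\item[(ii)] If $\omega\Subset\Omega$, then $\cN=\{0\}\iff\cN_0=\{0\}\iff R=0$.
\item[(iii)] If $0<2R<d(0)$, $\omega\subset\Omega_R$, and $\omega$ meets every component of $\Omega_R$, then the closures in $L^2(\Omega)$ are
$$\overline{\cN_0}=L^2(\Lambda_R),\qquad \overline{\cN}=L^2(\Lambda_R)\oplus\mathcal S_\lambda(R).$$
\end{enumerate}
\end{theorem}

We call $R(\rho)$ the \emph{depth} of $\rho$. The second result computes it when $\rho$ is a \emph{pulse}, meaning that $\rho=0$ on $(T_0,T)$ for some $T_0<T$. For $r>0$, set
$$\widehat\rho(\mu):=\int_0^Te^{\ii\mu t}\rho(t)\,dt,\qquad E_r:=\{\kappa\ge1:|\widehat\rho(\kappa^2)|\ge e^{-r\kappa}\}.$$
Let $I_k:=[2^k,2^{k+1}]$, and let $\capa$ denote logarithmic capacity. A closed set $E\subset[1,\infty)$ is called \emph{thin} if
\begin{equation}\label{wiener}
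\sum_{k\ge0}\gamma_k(E)<\infty,\qquad \gamma_k(E):=\Big(\log\frac{2^k}{\capa(E\cap I_k)}\Big)^{-1},
\end{equation}
with $\gamma_k(E)=0$ when the capacity is zero.

\begin{theorem}\label{thm2}
If $\rho$ is a pulse, then $R(\rho)=\sup\{r>0:E_r\text{ is thin}\}$, where $\sup\varnothing=0$. In particular, for a pulse and $\omega\Subset\Omega$, uniqueness holds if and only if $\sum_k\gamma_k(E_r)=\infty$ for every $r>0$.
\end{theorem}

The third result shows that, for many pulses, the whole core is determined even when $\omega$ lies inside the layer.

\begin{theorem}\label{thm3}
Let $\rho$ be a pulse and let $r>0$ be such that $\dist(\kappa,E_r)\to0$ as $\kappa\to+\infty$. Then, for any nonempty open set $\omega\subset\Omega$, every $f\in\cN$ vanishes on all of $\Omega_r$.
\end{theorem}

Here are some values of the depth, justified in Subsection \ref{secex}. If $\rho(t)\sim ct^p$ as $t\to0$, with $c\ne0$ and $p\ge0$, then $R=0$. The profile $e^{-c/t}$, $c>0$, has $R=\sqrt{2c}$. For $T>2$, the standard mollifier $\exp(-1/(t(2-t)))$ on $(0,2)$ has $R=1$, and Theorem \ref{thm3} applies to it for every $r>1$. These examples might suggest that smoothness decides uniqueness, but it does not. Let $0\le\chi\in C_0^\infty(0,T)$ be nonzero and of Gevrey order $3/2$. For an infinite set $M$ of positive integers, the real pulse
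\begin{equation}\label{lac}
\rho_M(t):=\chi(t)\sum_{m\in M}8^{-m}\cos(4^mt)
\end{equation}
is $C^1$ and not $C^2$. Its depth is $0$ if $\sum_{m\in M}1/m=\infty$, and $\infty$ otherwise. So uniqueness holds when $M$ is the set of primes and fails when $M$ is the set of squares.

The proof of Theorem \ref{thm1} transfers the problem to one space dimension and back, using waves in an auxiliary variable. Such transmutations are known in control theory, see Miller \cite{Mi}, whereas \cite{IY,Ch} pass to an elliptic equation. The density of waves in their domain of influence is borrowed from Belishev's boundary control method, see \cite{KKL}. The function theory behind Theorem \ref{thm2} goes back to Ahlfors and Heins \cite{AH} and to Lelong-Ferrand's minimally thin sets \cite{LF}; see also Lyubarskii and Seip \cite{LS} for the decay of bounded analytic functions along sequences.

Section \ref{sec2} defines the depth through a one-dimensional problem, proves Theorem \ref{thm2} and treats the examples. Theorems \ref{thm1} and \ref{thm3} are proved in Section \ref{sec3}.

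\section{The depth of a temporal profile}\label{sec2}

\subsection*{Notations}
We write $\langle y,z\rangle:=\int yz\,dx$ for the bilinear pairing. Let $\mathcal H^p$ be the Hardy spaces of $\{\re z>0\}$. A function $F\in\mathcal H^\infty$ has \emph{zero mean type} if $e^{\varepsilon z}F$ is unbounded for every $\varepsilon>0$. Equivalently, $F\ne0$ and its canonical factorization has no factor $e^{-cz}$ with $c>0$. If $F$ is the Laplace transform of $h\in L^2(0,\infty)$, this means $0\in\supp h$, by the Paley--Wiener theorem.

We use three facts on the capacity of a compact set $K$, see \cite{Ra}. An interval of length $l$ has capacity $l/4$. A monic polynomial of degree $N$ has maximum modulus at least $(\capa K)^N$ on $K$. Every probability measure on $K$ has logarithmic energy at least $\log(1/\capa K)$.

\begin{definition}\label{def}
A number $a>0$ is \emph{admissible} for $\rho$ if there are $h\in L^2(-\infty,a)$ with $\min\supp h=0$ and $\Phi\in C([0,T];L^2(-\infty,a))$ such that
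\begin{equation}\label{1d}
\begin{cases}
\ii\partial_t\Phi-\partial_s^2\Phi=\rho(t)h(s)\quad\text{in }\mathcal D'((0,T)\times(-\infty,a)),\\
\Phi(0,\cdot)=0,\qquad \Phi=0\ \text{ for }s<0.
\end{cases}
\end{equation}
The depth $R(\rho)$ is the supremum of the admissible numbers, or $0$ if there are none.
\end{definition}

By restriction, every $a\in(0,R(\rho))$ is admissible. The only characteristic lines of \eqref{1d} are $t=\text{const}$. Hence Holmgren's theorem \cite[Theorem 8.6.8]{Ho} gives the following, for any open interval $J$.
\begin{enumerate}
\item[(H)] A distribution solution of $\ii\partial_t\Phi=\partial_s^2\Phi$ in $J\times(-\infty,b)$ which vanishes for $s<0$ is zero.
\end{enumerate}

\subsection{Thin sets and bounded analytic functions}
The first lemma is a form of the theorem of Ahlfors--Heins and Lelong-Ferrand. We include a proof adapted to \eqref{wiener}.

\begin{lemma}\label{lem1}
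If $F\in\mathcal H^\infty$ has zero mean type and $\varepsilon>0$, then $E:=\{\kappa\ge1:|F(\kappa)|\le e^{-\varepsilon\kappa}\}$ is thin.
\end{lemma}

\begin{proof}
Let $z_j$ be the zeros of $F$. The canonical factorization gives
$$\log\frac{\|F\|_\infty}{|F(\kappa)|}=\int_\R\frac{\kappa\,d\sigma(y)}{\kappa^2+y^2}+\sum_j\log\Big|\frac{\kappa+\overline{z_j}}{\kappa-z_j}\Big|,$$
where $\sigma\ge0$, $\int(1+y^2)^{-1}d\sigma<\infty$ and $\sum_j\re z_j/(1+|z_j|^2)<\infty$. The integral is $o(\kappa)$ by dominated convergence.

Let $N_k$ be the number of zeros in $D_k:=\{z:\dist(z,I_k)<2^{k-1}\}$. These sets have bounded overlap, so $\sum_k2^{-k}N_k<\infty$. If $\kappa\in I_k$ and $z_j\notin D_k$, then $|\kappa-z_j|\ge\kappa/4$, and
$$\log\Big|\frac{\kappa+\overline{z_j}}{\kappa-z_j}\Big|\le\frac{2\kappa\re z_j}{|\kappa-z_j|^2}\le\frac{C\kappa\re z_j}{\kappa^2+|z_j|^2}.$$
These terms also sum to $o(\kappa)$. Therefore, for large $k$,
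$$\prod_{z_j\in D_k}|\kappa-z_j|\le(2^{k+3})^{N_k}\exp(-\varepsilon2^{k-1}),\qquad\kappa\in E\cap I_k.$$
If $N_k=0$, this forces $E\cap I_k=\varnothing$. Otherwise it gives $\capa(E\cap I_k)\le2^{k+3}\exp(-\varepsilon2^{k-1}/N_k)$. Since $2^{-k}N_k\to0$, we obtain $\gamma_k(E)\le4\varepsilon^{-1}2^{-k}N_k$ for large $k$, and \eqref{wiener} follows.
\end{proof}

The converse fails for general thin sets, such as the integers. It holds for the sets $E_r$ after an arbitrarily small loss in $r$.

\begin{lemma}\label{lem2}
Let $0<r<r'$ and assume that $E_{r'}$ is thin. Then there is a Blaschke product $\mathcal B$ in $\{\re z>0\}$ such that $|\mathcal B(\kappa)\widehat\rho(\kappa^2)|\le Ce^{-r\kappa}$ for all $\kappa\ge1$.
\end{lemma}

\begin{proof}
Let $k$ be large, with $E_r\cap I_k\ne\varnothing$. Set
$$K:=2^{-k}(E_r\cap I_k),\quad K':=2^{-k}(E_{r'}\cap I_k),\quad \eta:=e^{-3r2^k},\quad\gamma_k:=\gamma_k(E_{r'}).$$
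The derivative of $\widehat\rho$ is bounded on $\R$. So if $\kappa\in E_r\cap I_k$ and $|\kappa'-\kappa|\le2^k\eta$, then
$$|\widehat\rho(\kappa'^2)|\ge e^{-r\kappa}-C4^k\eta\ge\tfrac12e^{-r\kappa}\ge e^{-r'\kappa'}.$$
Hence each point of $K$ lies in an interval of length $\eta$ contained in $K'$.

We choose Leja points in $K$: the point $x_1$ is arbitrary, and $x_{j+1}$ attains $m_j:=\max_{x\in K}\prod_{i\le j}|x-x_i|$. As $K\subset[1,2]$, the sequence $m_j$ is nonincreasing. Suppose that $m_N>e^{-2r2^k}$ for some $N$. Then
$$\sum_{i<j\le N}\log\frac1{|x_i-x_j|}=\sum_{j<N}\log\frac1{m_j}\le2r2^kN.$$
Let $\sigma_j$ be the uniform probability measure on an interval of length $\eta$ in $K'$ containing $x_j$. The mutual energy of $\sigma_i$ and $\sigma_j$ is at most $C_0-\log\max\{\eta,|x_i-x_j|\}$, with an absolute constant $C_0$. Estimating the energy of $N^{-1}\sum_{j\le N}\sigma_j$, we get
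$$\frac1{\gamma_k}=\log\frac1{\capa K'}\le C_0+\frac{\log(1/\eta)+4r2^k}{N}=C_0+\frac{7r2^k}{N}.$$
Since $\gamma_k\to0$, this implies $N\le14r2^k\gamma_k$ for large $k$. Consequently $m_{N_k}\le e^{-2r2^k}$ for $N_k:=\lfloor14r2^k\gamma_k\rfloor+1$.

Let $\mathcal B$ have the zeros $2^kx_1,\dots,2^kx_{N_k}$, for all such $k$. The Blaschke condition holds because $\sum_k2^{-k}N_k<\infty$. For $\kappa=2^kx$ with $x\in K$,
$$|\mathcal B(\kappa)|\le\prod_{j\le N_k}\frac{|x-x_j|}{x+x_j}\le m_{N_k}\le e^{-r\kappa}.$$
This proves the estimate on $E_r$. Outside $E_r$ it follows from $|\mathcal B|\le1$.
\end{proof}

\subsection{The Wiener criterion}
We begin with an estimate valid for every profile. Let $a$ be admissible, let $(\Phi,h)$ be as in Definition \ref{def}, and let $0<b<a$. Choose a smooth $\chi$ equal to $1$ on $(-\infty,b]$ and to $0$ near $a$. Then
$$F(z):=\int_0^a\chi(s)h(s)e^{-zs}\,ds$$
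belongs to $\mathcal H^\infty$ and has zero mean type. The function $\widehat\Phi(\mu):=\int_0^Te^{\ii\mu t}\Phi(t)\,dt$ is bounded in $L^2$ for $\im\mu\ge0$, and
$$(-\partial_s^2+\mu)\widehat\Phi=\widehat\rho(\mu)h-\ii e^{\ii\mu T}\Phi(T).$$
We take $\mu=\kappa^2$ and test against $\chi(s)e^{-\kappa s}$. For $|\kappa|\ge1$ and $0\le\arg\kappa<\pi/2$, this yields
\begin{equation}\label{key}
|\widehat\rho(\kappa^2)F(\kappa)|\le C|\kappa|e^{-b\re\kappa}+C\|\Phi(T)\|_{L^2}\,e^{-T\im\kappa^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $0<r<b<a<R(\rho)$. Since $\rho$ is a pulse, (H) gives $\Phi(T)=0$. By \eqref{key}, $|F(\kappa)|\le C\kappa e^{-(b-r)\kappa}$ on $E_r$. So $E_r$ is thin by Lemma \ref{lem1}.

Conversely, let $E_{r'}$ be thin and $0<a<r<r'$. We show that $a$ is admissible. With $\mathcal B$ from Lemma \ref{lem2}, the function $F(z):=\mathcal B(z)(1+z)^{-2}$ has zero mean type and $(1+z)F\in\mathcal H^2$. It is therefore the Laplace transform of some $h\in H^1(\R)$ with $\min\supp h=0$. For $\mu=\kappa^2\in\mathbb C$, define
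$$w(\mu,s):=-\int_0^s\frac{\sinh\kappa(s-\sigma)}{\kappa}h(\sigma)\,d\sigma=-\int_0^s\frac{\cosh\kappa(s-\sigma)-1}{\kappa^2}h'(\sigma)\,d\sigma.$$
Then $(-\partial_s^2+\mu)w=h$, and $w=0$ for $s<0$. As a function of $\mu$ with values in $L^2(-\infty,a)$, $w$ is entire of order at most $1/2$. The second expression gives $\|w(\mu)\|\le C/|\mu|$ for $\mu\le-1$. For $\kappa\ge1$, the first can be rewritten as
$$w(\kappa^2,s)=-\frac{F(\kappa)e^{\kappa s}}{2\kappa}+\frac1{2\kappa}\int_\R e^{-\kappa|s-\sigma|}h(\sigma)\,d\sigma,$$
and the last term has norm at most $\|h\|/\kappa^2$. By Lemma \ref{lem2},
$$\|\widehat\rho(\mu)w(\mu)\|\le Ce^{-(r-a)\sqrt{|\mu|}}+C\frac{|\widehat\rho(\mu)|}{|\mu|},\qquad\mu\in\R,\ |\mu|\ge1.$$
Thus $\widehat\rho w$ is in $L^1\cap L^2$ on $\R$. Moreover, $e^{-\ii\mu T/2}\widehat\rho w$ has exponential type at most $T/2$. By the Paley--Wiener theorem, the continuous function
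$$\Phi(t):=\frac1{2\pi}\int_\R e^{-\ii\mu t}\widehat\rho(\mu)w(\mu)\,d\mu$$
is supported in $[0,T]$, and so it satisfies \eqref{1d}. This proves the formula for $R(\rho)$. The last assertion then follows from Theorem \ref{thm1}(ii), whose proof does not use the present theorem.
\end{proof}

For profiles which are not pulses, \eqref{key} still provides an upper bound.

\begin{proposition}\label{ray}
For every profile $\rho$ and every $\theta\in(0,\pi/2)$,
$$R(\rho)\le\limsup_{|\kappa|\to\infty,\ \arg\kappa=\theta}\frac{-\log|\widehat\rho(\kappa^2)|}{\re\kappa}.$$
\end{proposition}

\begin{proof}
The right-hand side is nonnegative. If the inequality fails, choose $b<a$ strictly between its two sides. Then \eqref{key} shows that $e^{\varepsilon z}F(z)$ is bounded on the ray $\arg z=\theta$ for some $\varepsilon>0$. This function has exponential type and is bounded on the imaginary axis. By the Phragm\'en--Lindel\"of principle in the two resulting sectors, it is bounded for $\re z>0$. This is impossible, since $F$ has zero mean type.
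\end{proof}

\subsection{Examples}\label{secex}

(a) If $\rho(t)\sim ct^p$ as $t\to0$, with $c\ne0$ and $p\ge0$, then $\widehat\rho(\ii\tau)\sim c\,\Gamma(p+1)\tau^{-p-1}$ as $\tau\to+\infty$. Proposition \ref{ray} with $\theta=\pi/4$ gives $R=0$.

\smallskip
(b) Let $\rho(t)=e^{-c/t}$. For $0<\arg\kappa<\pi/2$ and $p=-\ii\kappa^2$, we have
$$G(\kappa):=\int_0^\infty e^{-pt-c/t}\,dt=2\sqrt{c/p}\;K_1(2\sqrt{cp}).$$
For large $|\kappa|$, its modulus is comparable to $|\kappa|^{-3/2}e^{-\sqrt{2c}(\re\kappa+\im\kappa)}$. On each ray, $\widehat\rho(\kappa^2)-G(\kappa)=O(e^{-T\im\kappa^2})$. Proposition \ref{ray} gives $R\le\sqrt{2c}\,(1+\tan\theta)$ for every $\theta\in(0,\pi/2)$.

Conversely, let $a<\sqrt{2c}$. Then $G(\kappa)(1-\cosh\kappa s)/\kappa^2$ is $O(e^{-\varepsilon|\kappa|})$ for $\im\kappa^2\ge1$ and $0\le s\le a$. Its inverse Fourier--Laplace transform in $\mu=\kappa^2$, extended by zero to $s<0$, solves \eqref{1d} with $h=\mathbf 1_{s>0}$. Hence $R=\sqrt{2c}$.

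\smallskip
(c) Let $T>2$, and let $\rho(t)=\exp(-1/(t(2-t)))$ on $(0,2)$ and $\rho=0$ on $(2,T)$. The classical saddle point asymptotics (see \cite{Jo}) read
$$|\widehat\rho(\kappa^2)|=c_0\kappa^{-3/2}e^{-\kappa}\big(|\cos(\kappa^2-\kappa-c_1)|+o(1)\big),\qquad c_0>0,\ c_1\in\R.$$
So $E_r$ is bounded for $r\le1$. For $r>1$, it contains all large $\kappa$ at which the cosine has modulus at least $1/2$. In that case $\dist(\kappa,E_r)\to0$. Also, $E_r\cap I_k$ contains an interval of length $c2^{-k}$, so $\gamma_k(E_r)\ge c/k$. Thus $R=1$.

\smallskip
(d) For the pulse \eqref{lac}, we have $|\widehat\chi(\mu)|\le Ce^{-c|\mu|^{2/3}}$ on $\R$, $\widehat\chi(0)>0$, and
$$\widehat{\rho_M}(\mu)=\frac12\sum_{m\in M}8^{-m}\big(\widehat\chi(\mu-4^m)+\widehat\chi(\mu+4^m)\big).$$
For large $m\in M$, it follows that $|\widehat{\rho_M}(\mu)|\ge c8^{-m}$ when $|\mu-4^m|\le c$. In particular $\rho_M\notin C^2$. Moreover, for every $r>0$ and all large $m\in M$, the set $E_r$ contains $[2^m,2^m+c2^{-m}]$, so that $\gamma_m(E_r)\ge c/m$.

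On the other hand, $\kappa\in E_r$ forces $|\kappa^2-4^m|\le C\kappa^{3/2}$ for some $m\in M$. So for large $k$ the set $E_r\cap I_k$ is empty unless $k\in M$ or $k+1\in M$. On this set $|(\kappa-2^k)(\kappa-2^{k+1})|\le C2^{3k/2}$, whence $\gamma_k(E_r)\le C/k$. Therefore, for every $r>0$, $E_r$ is thin if and only if $\sum_{m\in M}1/m<\infty$.

\section{Invisible sources for the singular Schr\"odinger equation}\label{sec3}

In this section $R=R(\rho)$ is given by Definition \ref{def}. We write $H=-\Delta+V$ on $L^2(\R^n)$, where $V\in C_0^\infty(\R^n;\R)$ is chosen equal to $-\lambda/|x|^2$ on the compact subset of $\R^n\setminus\{0\}$ under consideration. The wave propagator
$$S(s):=\frac{\sin(s\sqrt H)}{\sqrt H}$$
is odd in $s$ and symmetric for $\langle\cdot,\cdot\rangle$. For $\varphi\in C_0^\infty(\R^n)$, the function $S(s)\varphi$ is smooth and supported within distance $|s|$ of $\supp\varphi$.

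By the Holmgren--John--Tataru theorem \cite{Ta,KKL}, a finite energy solution of $\partial_s^2z+Hz=0$ which vanishes on $(-a,a)\times O$, with $O$ open, vanishes wherever $|s|+\dist(x,O)<a$. Applied to $z=S(s)g$, it gives the following.
\begin{enumerate}
\item[(W)] If $g\in L^2(\R^n)$ and $S(s)g=0$ in $O$ for $0<s<a$, then $g=0$ in $\{\dist(x,O)<a\}$.
\end{enumerate}

\subsection{Uniqueness in the core}

\begin{proposition}\label{core}
Let $(u,f)$ satisfy \eqref{eq}. Then $f$ and all $u(t,\cdot)$ vanish on each component of $\Omega_R$ that meets $\omega$. If $\rho=0$ on an open interval $J\subset(0,T)$, then $u=0$ in $J\times\Omega$.
\end{proposition}

\begin{proof}
Let $Z$ be the largest open subset of $\Omega_*$ such that $u=0$ in $(0,T)\times Z$. It contains $\omega\setminus\{0\}$, and $f=0$ in $Z$ because $\rho\ne0$. It suffices to show that $\partial Z\cap\Omega_R=\varnothing$.

Suppose that $x_0\in\partial Z\cap\Omega_R$, and choose $\varepsilon>0$ with $\delta(x_0)>R+3\varepsilon$. Let $O:=Z\cap B(x_0,\varepsilon)$ and $\varphi\in C_0^\infty(O)$. For $0\le s\le b:=R+2\varepsilon$, the wave $S(s)\varphi$ is supported in a fixed compact subset of $\Omega_*$. Put
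$$\Phi(t,s):=\langle u(t),S(s)\varphi\rangle,\qquad h(s):=\langle f,S(s)\varphi\rangle.$$
Both functions vanish for small $s\ge0$, and we extend them by zero to $s<0$. Since $AS(s)\varphi=-\partial_s^2S(s)\varphi$, they satisfy \eqref{1d} on $(0,T)\times(-\infty,b)$.

Assume that $h\not\equiv0$ and that $s_0:=\min\supp h<2\varepsilon$. By (H), $\Phi=0$ for $s<s_0$. After a translation in $s$, we find that $b-s_0>R$ is admissible, which is absurd. Hence $h=0$ for $s<2\varepsilon$, and $\Phi=0$ there by (H).

As $\varphi$ is arbitrary, $S(s)u(t)=0$ in $O$ for $0<s<2\varepsilon$ and every $t$. By (W), $u(t)=0$ in $B(x_0,\varepsilon)$. Thus $x_0\in Z$, a contradiction.

For the last assertion, we repeat the argument with $J$ in place of $(0,T)$ and $0$ in place of $R$. Now $\Phi$ solves the homogeneous equation, so (H) gives $\Phi=0$ directly. We conclude because $\Omega_*$ is connected.
\end{proof}

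For $\lambda<\lambda_\star$, the last assertion is \cite[Theorem 1.1]{Ch}.

\subsection{Sources hidden near the boundary}
The next lemma reverses the preceding reduction.

\begin{lemma}\label{synth}
Let $a$ be admissible. Let $W\in C^2((-\infty,a];L^2(\Omega))$ solve $\partial_s^2W+AW=0$ in $\Omega_*$, and suppose that $W$ vanishes for $s\le0$ and for $x\in\omega$. Then $W(s)\in\overline{\cN}$ for all $s\le a$. If $W$ also vanishes in a fixed neighborhood of $x=0$, then $W(s)\in\overline{\cN_0}$.
\end{lemma}

\begin{proof}
Let $(\Phi,h)$ be as in Definition \ref{def}. For $0<b<a$, set
\begin{equation}\label{ub}
u_b(t):=\int_0^b\Phi(t,s)W(b-s)\,ds,\qquad f_b:=\int_0^bh(s)W(b-s)\,ds.
\end{equation}
Let $\varphi\in C_0^\infty(\Omega_*)$. The function $\zeta(s):=\langle W(b-s),\varphi\rangle$ is $C^2$ on $[b-a,\infty)$, vanishes for $s\ge b$, and satisfies $-\zeta''(s)=\langle W(b-s),A\varphi\rangle$. Since $\Phi$ and $h$ vanish for $s<0$, we may test \eqref{1d} against $\zeta$. This gives
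$$\ii\partial_t\langle u_b,\varphi\rangle+\langle u_b,A\varphi\rangle=\rho\,\langle f_b,\varphi\rangle.$$
So $(u_b,f_b)$ satisfies \eqref{eq}. Thus $f_b\in\cN$, and $f_b\in\cN_0$ under the additional assumption.

If $g\in L^2(\Omega)$ annihilates every $f_b$, then the convolution of $h$ with $\langle W(\cdot),g\rangle$ vanishes on $(0,a)$. As $0\in\supp h$, Titchmarsh's theorem \cite{Ti} gives $\langle W(s),g\rangle=0$ for $s\le a$. Hence $W(s)$ lies in the closed span of the $f_b$.
\end{proof}

\begin{proposition}\label{layer}
If $0<a<\min\{R,\dist(\omega\cup\{0\},\partial\Omega)\}$, then $L^2(\Lambda_a)\subset\overline{\cN_0}$.
\end{proposition}

\begin{proof}
Let $O:=\R^n\setminus\overline\Omega$ and $\varphi\in C_0^\infty(O)$. Put $W(s):=(S(s)\varphi)|_\Omega$ for $s>0$ and $W(s):=0$ for $s\le0$. This function is smooth, since it vanishes for small $s>0$. For $s\le a$ it is supported in $\overline{\Lambda_a}$, so Lemma \ref{synth} applies. If $g\in L^2(\Omega)$ annihilates $\cN_0$, we obtain $S(s)g=0$ in $O$ for $0<s<a$. By (W), $g=0$ in $\Lambda_a$.
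\end{proof}

\begin{remark}
Take $\lambda=0$ and $\rho(t)=e^{-1/t}$. Let $a$ be small, and replace $O$ by its intersection with a small ball centered on $\partial\Omega$. The same proof gives a pair \eqref{ub} which is smooth, is supported near that ball, and has $f_b\ne0$. Thus the question raised after Theorem 1 in \cite{IY} has a negative answer for the Laplacian, whenever the Cauchy data are given on a subboundary which is not dense in $\partial\Omega$.
\end{remark}

\subsection{Sources hidden near the singularity}
Here $r=|x|$, $Y$ is a real spherical harmonic of degree $\ell$, and $\nu=\nu_\ell\in[0,\infty)\cup\ii\R$. For a function $g$, we write $g_Y(r):=\int_{\mathbb S^{n-1}}g(r\vartheta)Y(\vartheta)\,dS$.

\begin{proposition}\label{sing}
If $0<a<\min\{R,\dist(0,\omega\cup\partial\Omega)\}$, then $\mathcal S_\lambda(a)\subset\overline{\cN}$.
\end{proposition}

\begin{proof}
Assume \eqref{lc}, so that $\re\nu<1$. For $\beta\in C_0^\infty(0,\infty)$, define
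$$p(s,r):=\int_0^\infty\beta(s-r\cosh\theta)\cosh(\nu\theta)\,d\theta,\qquad W(s,x):=r^{-\frac{n-2}2}p(s,r)Y(x/r).$$
The operators $\partial_r^2+r^{-1}\partial_r-\partial_s^2$ and $r^{-2}\partial_\theta^2$ agree on $\beta(s-r\cosh\theta)$. Two integrations by parts give $p_{rr}+r^{-1}p_r-p_{ss}=\nu^2r^{-2}p$, that is, $\partial_s^2W+AW=0$ for $x\ne0$. Moreover, $W=0$ for $r\ge s$. For $s\le a$, the function $p$ and each of its $s$-derivatives are $O(r^{-\re\nu}(1+|\log r|))$. Since $\re\nu<1$, $W$ is smooth in $s$ with values in $L^2(\Omega)$. By Lemma \ref{synth}, $W(a)\in\overline\cN$.

Let $g\in L^2(\Omega)$ annihilate $\cN$, and put $\psi(r):=r^{n/2}g_Y(r)\mathbf 1_{r<a}\in L^2(dr/r)$. We must show that $\psi=0$. We have
$$0=\langle W(a),g\rangle=\int_0^a\beta(a-r)\Psi(r)\,dr,\qquad\Psi(r):=\int_0^\infty\psi\Big(\frac r{\cosh\theta}\Big)\frac{\cosh\nu\theta}{\cosh\theta}\,d\theta.$$
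Since $\beta$ is arbitrary, $\Psi=0$ on $(0,a)$.

In the variable $\xi=\log(r/a)$, $\Psi$ is the convolution of $\psi$ with an integrable kernel. Let a tilde denote the transform $\int_\R e^{-z\xi}(\cdot)\,d\xi$, $z\in\ii\R$. Then $\widetilde\Psi\in\mathcal H^2$ and $\widetilde\Psi=m\widetilde\psi$, where Euler's beta integral gives
$$m(z)=\int_0^\infty\frac{\cosh\nu\theta}{(\cosh\theta)^{1+z}}\,d\theta=2^{z-1}\frac{\Gamma(\frac{z+1+\nu}2)\Gamma(\frac{z+1-\nu}2)}{\Gamma(z+1)}.$$
In $\re z\ge0$ this function has no zeros, and $m(z)\sim\sqrt{\pi/(2z)}$ by Stirling's formula. So $1/((1+z)m)\in\mathcal H^\infty$ and $\widetilde\psi/(1+z)\in\mathcal H^2$. Thus $(1+\partial_\xi)^{-1}\psi$, and with it $\psi$, vanishes for $\xi<0$. Hence $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Assertion (i) is contained in Proposition \ref{core}. If $R=0$, it gives $\cN=\{0\}$, since $\Omega_0=\Omega_*$ is connected. If $R>0$ and $\omega\Subset\Omega$, then $\cN_0\ne\{0\}$ by Proposition \ref{layer}. This proves (ii).

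In (iii), the inclusions $\supset$ follow from Propositions \ref{layer} and \ref{sing} by letting $a\uparrow R$. Conversely, let $(u,f)$ satisfy \eqref{eq}. By Proposition \ref{core}, $u$ and $f$ vanish on $\Omega_R$, which contains the shell $R<|x|<d(0)-R$. The set $\{d=R\}$ has measure zero, because $|\nabla d|=1$ almost everywhere. It therefore remains to prove that $f_Y=0$ on $(0,R)$ when either $\nu\ge1$ or $u/|x|\in L^2(Q)$.

Set $v:=r^{(n-1)/2}u_Y\mathbf 1_{r<R}$ and $g:=r^{(n-1)/2}f_Y\mathbf 1_{r<R}$. Thanks to the shell,
$$\ii\partial_tv-\partial_r^2v+\frac{\nu^2-1/4}{r^2}v=\rho g\qquad\text{in }(0,T)\times(0,\infty).$$
For $z\in\mathbb C$, the Bessel series
$$e_z(r):=r^{\nu+1/2}\sum_{j\ge0}\frac{(-zr^2/4)^j}{j!\,\Gamma(j+\nu+1)}$$
solves $-e_z''+(\nu^2-1/4)r^{-2}e_z=ze_z$. We test the equation against $e_z$, cut off smoothly between $r=\varepsilon$ and $r=2\varepsilon$. The error due to the cutoff is bounded in $L^2(0,T)$ by
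$$C_z\,\varepsilon^{\re\nu-1}\|v\|_{L^2((0,T)\times(\varepsilon,2\varepsilon))},$$
which tends to zero in both cases. Hence $P(t,z):=\int ve_z\,dr$ and $G(z):=\int ge_z\,dr$ satisfy $\ii\partial_tP+zP=\rho G$ and $P(0,z)=0$. It follows that
$$P(T,z)=-\ii G(z)q(z),\qquad q(z):=\int_0^Te^{\ii z(T-t)}\rho(t)\,dt.$$

Both $P(T,\cdot)$ and $G$ are entire of order at most $1/2$. If $G\not\equiv0$, their entire quotient $q$ also has order at most $1/2$. But $q$ tends to zero at both ends of the real axis, so $q=0$ by the Phragm\'en--Lindel\"of principle. This contradicts $\rho\ne0$. Thus $G=0$, which means that $\int_0^Rg(r)r^{\nu+1/2+2j}\,dr=0$ for all $j\ge0$. Polynomials in $r^2$ are dense in $C[0,R]$, so $g=0$.
\end{proof}

\begin{remark}
For $\lambda=0$ and $n\in\{2,3\}$, the term $\mathcal S_\lambda(R)$ arises because \eqref{eq} allows a point source at the origin. The situation is different for $n\ge3$ and $\max\{0,\lambda_\star-1\}<\lambda<\lambda_\star$. Then $\nu_0<(n-2)/2$, so the solutions built in Proposition \ref{sing} satisfy $u/|x|^2\in L^1(Q)$. A cutoff argument shows that they solve the equation in $\mathcal D'(Q)$, origin included.
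\end{remark}

\subsection{Observation from an arbitrary open set}
We use the following propagation of smallness estimate \cite[Theorem 5.1]{ARRV}. Let $X\Subset\R\times\Omega_*$ be open and connected, let $O\subset X$ be nonempty and open, and let $K\subset X$ be compact. There are $C>0$ and $\theta\in(0,1)$ such that, if $(-\partial_y^2+A)U=G$ in $X$ and $U=0$ in $O$, then
\begin{equation}\label{interp}
\|U\|_{L^2(K)}\le C\|G\|_{L^2(X)}^\theta\big(\|U\|_{L^2(X)}+\|G\|_{L^2(X)}\big)^{1-\theta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $(u,f)$ satisfy \eqref{eq} and let $0\ne\varphi\in C_0^\infty(\Omega_r)$. Fix $r<r'<r''<\min_{\supp\varphi}\delta$. We show that $\langle f,\varphi\rangle=0$.

\smallskip
\emph{Step 1: division by $\widehat\rho$.} By Proposition \ref{core}, $u(T)=0$. So $\widehat u(\mu):=\int_0^Te^{\ii\mu t}u(t)\,dt$ satisfies $(A+\mu)\widehat u=\widehat\rho f$ in $\Omega_*$. The $L^2(\Omega)$-valued meromorphic function $w:=\widehat u/\widehat\rho$ has no poles. Indeed, the leading Laurent coefficient at a pole $\mu_0$ would solve $(A+\mu_0)v=0$ in $\Omega_*$ and vanish in $\omega$, and so would be zero by analyticity. Thus
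$$(A+\mu)w(\mu)=f\ \text{ in }\Omega_*,\qquad w(\mu)=0\ \text{ in }\omega,\qquad\mu\in\mathbb C.$$

Both $\|\widehat u(\mu)\|$ and $|\widehat\rho(\mu)|$ are at most $C_0e^{T|\im\mu|}$. Fix $\varepsilon\in(0,1)$. For large $\kappa$, the hypothesis provides $\kappa'\in E_r$ with $|\kappa'^2-\kappa^2|\le\varepsilon^2\kappa$. On the disc $|\mu-\kappa^2|\le\varepsilon\kappa$, the function $\phi:=\log(C_0e^{T\varepsilon\kappa}/|\widehat\rho|)$ is nonnegative and superharmonic, and it majorizes the subharmonic function $\log\|w\|$. Let $\overline\phi$ be its mean over the boundary circle. The lower bound for the Poisson kernel gives
$$\log\|w(\kappa^2)\|\le\overline\phi\le\frac{1+\varepsilon}{1-\varepsilon}\,\phi(\kappa'^2)\le\frac{1+\varepsilon}{1-\varepsilon}\big(\log C_0+T\varepsilon\kappa+r\kappa'\big).$$
Taking $\varepsilon$ small, we obtain
\begin{equation}\label{growth}
\|w(\kappa^2)\|_{L^2(\Omega)}\le Ce^{r'|\kappa|},\qquad\kappa\in\R.
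\end{equation}

\emph{Step 2: comparison with the resolvent.} Let $\chi\in C_0^\infty(\Omega_*)$ equal $1$ within distance $r''$ of $\supp\varphi$. For $\kappa\ge\kappa_0$, with $\kappa_0$ large, put
$$\psi_\kappa:=(H+\kappa^2)^{-1}\varphi=\int_0^\infty e^{-\kappa s}S(s)\varphi\,ds.$$
By finite speed of propagation, $\psi_\kappa$ and $\nabla\psi_\kappa$ are $O(e^{-r''\kappa})$ in $L^2(\supp\nabla\chi)$. Testing the equation of $w(\kappa^2)$ against $\chi\psi_\kappa$ and using \eqref{growth}, we get
$$m(\kappa):=\langle w(\kappa^2),\varphi\rangle=m_0(\kappa)+O(e^{-(r''-r')\kappa}),\qquad m_0(\kappa):=\langle\chi f,\psi_\kappa\rangle.$$
In particular, the even function $m$ is integrable on $\R$, and $\kappa^2m(\kappa)\to\langle f,\varphi\rangle$ as $\kappa\to\infty$.

We claim that $\mathcal M(y):=\int_\R e^{\ii\kappa y}m(\kappa)\,d\kappa$ is real analytic for $y>0$. This is clear for the contributions of $|\kappa|\le\kappa_0$ and of the exponentially small remainder. The function $m_0$ is holomorphic and $O(|\kappa|^{-2})$ in $|\arg(\kappa-\kappa_0)|\le\pi/4$. So in $\int_{\kappa_0}^\infty e^{\pm\ii\kappa y}m_0\,d\kappa$ we may move the contour to $\kappa_0+e^{\pm\ii\pi/4}\R_+$, where the integrand decays exponentially. The claim follows.

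\smallskip
\emph{Step 3: $\mathcal M$ vanishes for large $y$.} For $\tau\ge1$, let
$$U_\tau(y):=\int_\R e^{\ii\kappa y-\kappa^2/\tau}w(\kappa^2)\,d\kappa.$$
This function vanishes in $\R\times\omega$. By \eqref{growth},
$$(-\partial_y^2+A)U_\tau=\sqrt{\pi\tau}\,e^{-\tau y^2/4}f,\qquad\|U_\tau(y)\|_{L^2(\Omega)}\le C\sqrt\tau\,e^{\tau r'^2/4}.$$
Choose a connected open set $D\Subset\Omega_*$ which contains $\supp\varphi$ and meets $\omega$. For $y_0>2$, we apply \eqref{interp} with $X=(y_0-2,y_0+2)\times D$ and $K=[y_0-1,y_0+1]\times\supp\varphi$. By translation invariance, $C$ and $\theta$ do not depend on $y_0$. We find
$$\|U_\tau\|_{L^2(K)}\le C\sqrt\tau\exp\Big(\frac\tau4\big((1-\theta)r'^2-\theta(y_0-2)^2\big)\Big).$$
For every large $y_0$, this tends to zero as $\tau\to\infty$. On the other hand, $\langle U_\tau(y),\varphi\rangle\to\mathcal M(y)$ uniformly in $y$. So $\mathcal M(y)=0$ for large $y$, and hence for all $y>0$ by Step 2. As $\mathcal M$ is even and continuous, it vanishes identically. Therefore $m=0$ and $\langle f,\varphi\rangle=0$.
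\end{proof}

\section{Conclusion}
Without boundary conditions, uniqueness in the inverse source problem is governed by one length attached to the temporal profile. Under the geometric assumptions of Theorem \ref{thm1}(iii), this length is both the thickness of the invisible boundary layer and the radius of the invisible ball at the singularity. The constant $\lambda$, whether subcritical or not, only selects the angular modes which can hide in that ball.

Some questions remain. Theorem \ref{thm1} covers every profile, but the Wiener formula is proved only for pulses. For other profiles we have Definition \ref{def} and the bound of Proposition \ref{ray}. We do not know whether the hypothesis of Theorem \ref{thm3} can be weakened to $r>R(\rho)$. Finally, it would be interesting to find the modulus of stability for the determination of $f$ in the core.

\end{document}
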